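# Consequences Look Like Noise: The Capacity of Linear Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order update changes a model's scores linearly, and knowledge editing hopes that such updates carry new facts to their logical consequences. We determine how many parameters this takes, with no axioms on the features and no restriction on how the update is chosen. With $n$ entities and $m$ relations per hop, there are $kmn^2$ facts and $Q=m^kn^2$ queries of $k$ hops. For bounded scores we prove a sharp threshold: $(1/2+o(1))Q$ parameters are necessary and sufficient. This is Cover's cost for memorizing $Q$ unrelated random labels. Random Gaussian features attain it, so no feature geometry gains anything from the logic to leading order. The threshold follows from a universality theorem: for every feature map, regularized convex fitting reaches the same loss on the consequences of a random knowledge base as on coin flips. For unbounded scores, we prove that the cross-entropy stays at chance until the dimension is within a polylogarithmic factor of $Q$.

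## 1 Introduction

A language model that learns a new fact should revise the answers that depend on it. In practice, edited models often recall the fact and still fail on questions that chain it with another (Zhong et al., 2023; R. Cohen et al., 2024; Balesni et al., 2024). Chang, Mucsányi and Oh (2026) proposed that the fault lies with the **Linear Propagation Assumption (LPA)**, the expectation that a first-order update can keep related beliefs consistent.

They derived the feature structure required by negation and converse, and proved that features satisfying certain axioms for conjunction must vanish. Their axioms constrain every update direction and require conjunction to preserve all linear dependencies. This leaves open that well-designed features, together with a well-chosen update, could handle composition cheaply.

We therefore ask: **How many parameters does a linearized model need if, after the facts change, some update must make its multi-hop answers correct?** One might hope for about one parameter per fact, since the facts determine everything else. At the other extreme, a lookup table spends one parameter per query.

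We show that the answer is half a lookup table.

- For any features, regularized convex fitting cannot distinguish the consequences of a suitable random knowledge base from independent coin flips (Theorem 1). Even training on 99% of the consequences leaves the loss on the rest at chance (Corollary 1).
- With bounded scores, propagation to $Q$ consequences takes $(1/2+o(1))Q$ parameters, and random features achieve this (Theorem 2).
- Unbounded scores save at most a polylogarithmic factor (Theorem 3). It follows that $d$ parameters can be guaranteed to absorb only about $d^{1/k}$ inserted facts (Corollary 2).

The consequences carry far fewer than $Q$ bits of information, so the obstacle is linearity and not storage. An inductive bias that makes composition cheap must act beyond first order.

## 2 Problem Formulation

We first locate the difficulty (Sec. 2.1), then fix the queries (Sec. 2.2) and the notion of propagation (Sec. 2.3). Sec. 2.4 describes the knowledge bases behind our lower bounds.

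### 2.1 Motivation: Conjunction Is Cheap

Suppose we ask only that scores have the right signs. Give each fact $p$ a parameter $\Delta_p\in\{0,1\}$, shared with its converse. The scores $\Delta_p-\frac12$, $\frac12-\Delta_p$ and $\Delta_p+\Delta_{p'}-\frac32$ then decide $p$, $\neg p$ and $p\wedge p'$. Changing one parameter updates all of them correctly.

This model lies outside the axioms of Chang et al. It shows that a lower bound without axioms must use the other ingredient of composition, the quantifier over the intermediate entity.

### 2.2 Preliminary: Multi-Hop Queries

Fix $k\ge2$, a set $E$ of $n\ge2$ entities, and disjoint sets $\mathcal R_1,\dots,\mathcal R_k$ of $m$ relation names each. A *knowledge base* $K$ is a set of facts $(h,r,t)$. There are $N=kmn^2$ possible facts.

A *query* is a tuple $q=(h,r_1,\dots,r_k,t)$ with $r_j\in\mathcal R_j$. Its label $y_q(K)$ is $+1$ if $K$ contains a path from $h$ to $t$ along $r_1,\dots,r_k$, and $-1$ otherwise. In relation algebra, it asks whether $(h,t)\in r_1;\cdots;r_k$. There are $Q=m^kn^2$ queries.

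### 2.3 Scores and Propagation

A *linearized model* of dimension $d$ consists of arbitrary base scores $s_0(q)$ and arbitrary features $\phi_q\in\mathbb R^d$. After an update $\Delta\in\mathbb R^d$, its scores are
$$s_q=s_0(q)+\langle\phi_q,\Delta\rangle .$$
For a neural network, $\phi_q$ is the gradient of the score (Jacot et al., 2018). All reachable score vectors lie in a subspace $V\subseteq\mathbb R^Q$ with $\dim V\le d+1$.

**Definition 1 (Propagation).** A model *propagates* if, for every $K$, some update gives $y_q(K)s_q>0$ for all $q$. It propagates *with budget $B$* if, for every $K$, some update gives
$$y_q(K)\,s_q\ge1\ \text{ for all }q,\qquad \frac1Q\sum_q s_q^2\le B^2 .$$
Let $D_\infty$ and $D_B$ be the least dimensions of such models.

The budget bounds the typical score in units of the margin. The update may have any norm and may be computed from all of $K$.

Only the span of the allowed updates matters. If an editor combines the gradients of $d$ fixed prompts, our lower bounds apply with that $d$, however wide the network is.

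### 2.4 A Random Knowledge Base

Write a query as $(i_1,\dots,i_k)$, where $i_1=(h,r_1)$, $i_k=(r_k,t)$, and $i_j=r_j$ otherwise.

**Definition 2 (The knowledge base $K_L$).** Let $L$ be odd with $2^L\le n$, and identify $2^L$ of the entities with $\{\pm1\}^L$. For each position $j$ and index $i$, draw $x_j(i)\in\{\pm1\}^L$ uniformly and independently. The facts of $K_L$ are:

- $(h,\,r_1,\,x_1(h,r_1))$ for all $h$ and $r_1$;
- $(b,\,r_j,\,b\odot x_j(r_j))$ for $1<j<k$ and $b\in\{\pm1\}^L$, where $\odot$ is the coordinatewise product;
- $(b,\,r_k,\,t)$ for $b\in\{\pm1\}^L$ with $\langle b,x_k(r_k,t)\rangle>0$.

The first $k-1$ hops lead to a single entity, and the last hop tests one of its attributes. Hence
$$y(K_L)=\operatorname{sign}(X),\qquad X=\frac1{\sqrt L}\sum_{l=1}^L\xi^l,\qquad \xi^l_q=\prod_{j=1}^k x_j(i_j)_l. \tag{1}$$
The vectors $\xi^1,\dots,\xi^L$ are independent. The entries of each are distinct monomials of degree $k$ in independent signs, so each has mean zero and identity covariance.

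## 3 Composition Costs as Much as Memorization

We first compare consequences with noise (Sec. 3.1), and then derive the threshold (Sec. 3.2).

### 3.1 Convex Fitting Cannot Tell Consequences from Noise

Call $\psi:\mathbb R\to[0,\infty)$ *admissible* if it is convex and 1-Lipschitz with $\psi(0)\le1$. The hinge and logistic losses are admissible. Given admissible losses $\psi_q$, a subspace $V\subseteq\mathbb R^Q$, a positive semidefinite matrix $A$, and $0<\lambda\le1$, put
$$\mathcal L(y)=\frac1Q\min_{v\in V}\Big(\sum_q\psi_q(y_qv_q)+\lambda\|v\|^2+v^\top Av\Big). \tag{2}$$
The second term penalizes large scores. The third can express weight decay on the update, or a kernel norm.

**Theorem 1 (Label Universality (Proof in App. B)).** Let $\sigma$ be uniform on $\{\pm1\}^Q$. For all choices in (2),
$$\big|\,\mathbb E\,\mathcal L(y(K_L))-\mathbb E\,\mathcal L(\sigma)\,\big|\le C_k\,\lambda^{-1}L^{-1/26},$$
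where $C_k$ depends only on $k$.

The bound does not depend on $V$, $A$ or $m$. In particular, the features may be designed with full knowledge of Definition 2.

Intuitively, the optimum responds to a small perturbation of $X$ almost quadratically, with an error that can be bounded independently of $V$. A quadratic function sees only means and covariances, and in these each $\xi^l$ agrees with independent signs.

**Corollary 1 (No Transfer to Held-Out Consequences (Proof in App. C)).** Fix a set $S$ of training queries and an admissible $\psi$. Let $\hat v$ minimize (2) for $y=y(K_L)$, with $\psi_q=\psi$ on $S$ and $\psi_q=0$ elsewhere. Then
$$\mathbb E\,\frac1Q\sum_{q\notin S}\psi(y_q\hat v_q)\ \ge\ \Big(1-\frac{|S|}Q\Big)\psi(0)-C_k'\,\lambda^{-1}L^{-1/52}.$$

The first term is the loss of a model that outputs zero on every held-out query. By contrast, there are only $2^N$ knowledge bases, so an unrestricted learner generalizes from $O(N)$ random queries.

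### 3.2 Propagation Takes Half a Parameter per Consequence

**Theorem 2 (Capacity of Linear Propagation (Proof in App. D)).** Fix $k\ge2$ and $0<\delta\le\frac14$. There are constants $C,c>0$, depending only on $k$ and $\delta$, for which the following hold.

1. If $B\ge1$ and $\ln n\ge CB^{52}$, then every model that propagates with budget $B$ has $d+1>(\frac12-\delta)Q$. This remains true if, for each $K$, the margin condition may fail on a fraction $c/B^2$ of the queries.
2. If $m^{k-1}\ge64k/\delta^2$, then independent standard Gaussian features in dimension $\lceil(\frac12+\delta)Q\rceil+1$, with $s_0=0$, propagate with budget $12/\delta$ with probability at least $1-2e^{-\delta^2Q/64}$.

Consequently, whenever $m,B\to\infty$ with $B\le(\ln n)^{1/53}$,
$$D_B=\Big(\frac12+o(1)\Big)\,m^kn^2 .$$

The constant $\frac12$ is Cover's (1965) threshold for separating random labels. The features in part 2 ignore which queries share an entity or a relation. Part 1 shows that tensor products, equivariance and pretraining cannot improve on them to leading order.

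## 4 Unbounded Scores Save at Most Logarithms

We now drop the budget. Scores may vary over arbitrarily many orders of magnitude, and two intermediate entities suffice for the lower bound.

**Theorem 3 (Chance-Level Loss Below the Lookup Table).** Let $0<\varepsilon\le\frac12$, and let $V\subseteq\mathbb R^Q$ be a subspace with
$$\dim V\le\frac{\varepsilon^3Q}{8(2\ln Q)^k}.$$
With probability at least $1-1/Q$ over $y=y(K_1)$, every $v\in V$ satisfies
$$\frac1Q\sum_q\ln(1+e^{-y_qv_q})\ge(1-\varepsilon)^2\ln2 .$$
In particular, $\dfrac{Q}{64(2\ln Q)^k}-1<D_\infty\le Q$.

*Proof.* Put $p=2\ln Q$ and $\eta=\varepsilon^2/(8p^k)$. By Fact 2 of App. A, there are weights $w_q\in[0,1]$, all but $\dim V/\eta\le\varepsilon Q$ of them equal to 1, with the following property. If $W=\operatorname{diag}(w)$ and $P$ is the orthogonal projection onto $WV$, then $P_{qq}\le\eta$ for all $q$.

Row $q$ of $P$ has squared norm $P_{qq}$, and $y=\xi^1$. By Fact 1, the $L^p$ norm of $(Py)_q$ is at most $p^{k/2}\sqrt\eta\le\varepsilon/e$. Markov's inequality gives $\Pr[|(Py)_q|>\varepsilon]\le e^{-p}=Q^{-2}$. Thus $\|Py\|_\infty\le\varepsilon$ with probability at least $1-1/Q$.

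On this event, set $\alpha_q=\frac12w_q\big(1-y_q(Py)_q\big)\in[0,1]$. For every $v\in V$,
$$\sum_q\alpha_qy_qv_q=\tfrac12\langle y-Py,\,Wv\rangle=0 .$$
Let $H$ be the binary entropy in nats. We use the standard inequalities $\ln(1+e^{-z})\ge H(\alpha)-\alpha z$ and $H(\alpha)\ge4\alpha(1-\alpha)\ln2$. Keeping only the queries with $w_q=1$ in the last step,
$$\sum_q\ln(1+e^{-y_qv_q})\ge\sum_qH(\alpha_q)\ge(1-\varepsilon)Q\,(1-\varepsilon^2)\ln2 .$$
This proves the first claim.

If some $v\in V$ had all signs correct, its large multiples would have loss near zero. Taking $\varepsilon=\frac12$ therefore gives the lower bound on $D_\infty$. A lookup table gives the upper bound. ∎

Fine-tuning on the facts alone produces an update in the span of $N$ gradients. So once $m^{k-1}\ge16k(2\ln Q)^k/\varepsilon^3$, such fine-tuning leaves the multi-hop loss at chance in a linearized model of any width.

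**Corollary 2 (Few Edits and Higher Orders (Proof in App. E)).**

1. Let $4k\le f\le2km$. The least dimension of a linearized model that propagates for all knowledge bases with at most $f$ facts lies between $c_k(f/\ln f)^k-1$ and $2f^k+1$.
2. Fix $n$, $k$ and $1\le p\le k$, and let $m\to\infty$. Suppose the scores may be polynomials of degree at most $p$ in $\Delta$. Then propagation requires $\Omega\big((m/\ln m)^{k/p}\big)$ parameters, and $O(m^{\lceil k/p\rceil})$ suffice.

By part 2, a number of parameters proportional to the number of facts suffices exactly when the order of the update reaches the number of hops.

## 5 Related Work

**Propagation of Edits.** Locate-and-edit methods (Meng et al., 2022) are tested for multi-hop consistency by Zhong et al. (2023) and R. Cohen et al. (2024). We take the question, and its formulation through gradient features and relation algebra, from Chang et al. (2026). Their impossibility theorem holds in every dimension, under axioms on the features. We drop the axioms and count the dimension.

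**Dimension Lower Bounds.** Up to an additive one, $D_\infty$ is the sign-rank of the matrix $(y_q(K))$. The VC dimension of this matrix is at most $N$, and Forster's (2002) spectral bound gives $\sqrt Q$ for $K_1$. The reweighting in Theorem 3 follows his idea of rescaling points, in the form given by M. B. Cohen et al. (2015).

Orthogonality arguments give lower bounds for squared loss or bounded norms (Kamath et al., 2020; Daniely and Malach, 2020). Here they yield $d+1\ge Q/B^2$, which deteriorates as the budget grows. Weller et al. (2025) apply dimension bounds to retrieval. Recent advances concern intersections of halfspaces (Bun and Juvekar, 2026) and integer scores that may have many wrong signs (Wunderlich, 2026). They do not give bounds near the number of queries.

**Capacity and Universality.** The threshold $\frac12$ for random labels is due to Cover (1965), and Gardner (1988) computed its version with a margin. Our upper bound is a standard application of Gordon's (1988) theorem (see also Stojnic, 2013).

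Hu and Lu (2023) and Montanari and Saeed (2022) use Lindeberg's method to replace random features by Gaussian ones. In Theorem 1 the features are fixed and arbitrary, and we replace strongly dependent labels. We use the replacement method as in Chatterjee (2006). Applying it to a sum of independent pseudorandom vectors is an idea used by Kane (2011) for polynomial threshold functions.

## 6 Discussion

**Implications for Feature Design.** Chang et al. suggest building logical symmetries into the gradient features. Sec. 2.1 shows that design can pay off for negation, converse and conjunction. For composition, Theorem 2 shows that it cannot lower the leading term of the parameter count.

**Implications for Editing.** Our bounds hold for the best possible update, so a better editor cannot evade them within the linear regime. A compact model must multiply edited quantities together, or combine them in some other nonlinear way. Editing several layers can do this, as can writing out the intermediate entity and querying the model again.

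**Scope and Open Questions.** The lower bounds use the particular random knowledge bases $K_L$, and a narrow family of real knowledge bases could be easier. The results do not cover training that changes the features substantially. The sharp constant is proved only for bounded or slowly growing budgets, and our rate of convergence is logarithmic in $n$. For unbounded scores, a factor $O((\ln Q)^k)$ remains, and we do not know whether $D_\infty=(\frac12+o(1))Q$. Finally, Theorem 3 bounds cross-entropy and rules out full correctness, but it does not bound the fraction of correct signs.

## 7 Conclusion

With bounded scores, a linearized model pays as much for logical consequences as for unrelated random facts: half a parameter each. Without that bound it still needs a lookup table, up to logarithms. The limitation suspected by Chang et al. thus holds for every feature geometry and every choice of update, and it comes from composition.

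## Impact Statement

This work is theoretical. It indicates that the multi-hop effects of an edit should be tested directly, since success on the edited facts does not establish them.

## A Primer on the Results We Cite

**Fact 1 (Bonami, 1970).** If $g$ is a multilinear polynomial of degree at most $k$ in independent uniform signs and $p\ge2$, then $\|g\|_{L^p}\le(p-1)^{k/2}\|g\|_{L^2}$. In particular, $\|\langle a,\xi^l\rangle\|_{L^p}\le(p-1)^{k/2}\|a\|$ for all $a\in\mathbb R^Q$.

**Fact 2 (M. B. Cohen et al., 2015).** Let $V\subseteq\mathbb R^Q$ be a subspace and $\eta>0$. There is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $\dim V/\eta$ of them different from 1, such that the orthogonal projection onto $WV$ has all diagonal entries at most $\eta$.

**Fact 3 (Sauer, 1972).** For a subspace $V\subseteq\mathbb R^Q$, the sets $\{q:v_q>0\}$ with $v\in V$ form a class of VC dimension at most $\dim V$. Hence there are at most $\sum_{i\le\dim V}\binom Qi$ of them.

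**Fact 4 (Gordon, 1988; Davidson and Szarek, 2001).** Let $G$ be a $Q\times d$ standard Gaussian matrix and $U$ a closed set of unit vectors in $\mathbb R^Q$. Put $\omega=\mathbb E\max_{u\in U}\langle g,u\rangle$, where $g$ is a standard Gaussian vector. For $t>0$, each of the inequalities
$$\min_{u\in U}\|G^\top u\|\ge\sqrt{d-1}-\omega-t,\qquad \|G\|_{\rm op}\le\sqrt Q+\sqrt d+t$$
fails with probability at most $e^{-t^2/2}$.

## B Proof of Theorem 1

The proof has three steps.

1. **Smoothing:** we replace $\mathcal L(\operatorname{sign}x)$ by a smooth function of $x$ (Lemma 1).
2. **Quadratic response:** we approximate this function locally by a quadratic, uniformly in $V$ and $A$ (Lemma 2).
3. **Replacement:** we exchange the summands of (1) for independent signs, one at a time.

Here $C$ denotes absolute constants, and $C_k$ constants that depend only on $k$. Let $\zeta^1,\dots,\zeta^L$ be uniform on $\{\pm1\}^Q$, independent of each other and of $K_L$. Put $Z=L^{-1/2}\sum_l\zeta^l$. Since $L$ is odd, $\operatorname{sign}Z$ has the law of $\sigma$.

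### B.1 Smoothing

Fix $0<\tau\le1$ and a smooth probability density $\rho$ supported on $[-1,1]$. Let $\tilde\psi_q$ be the convolution of $\psi_q$ with $\tau^{-1}\rho(\cdot/\tau)$. It is nonnegative, convex, 1-Lipschitz and within $\tau$ of $\psi_q$. It also satisfies $|\tilde\psi_q''|\le C/\tau$ and $|\tilde\psi_q'''|\le C/\tau^2$.

Let $\chi(b)=\int_{-\infty}^{b/\tau}\rho$, and define
$$\ell^q(a,b)=\chi(b)\,\tilde\psi_q(a)+(1-\chi(b))\,\tilde\psi_q(-a)+\lambda a^2 .$$
Subscripts will denote partial derivatives. Since $|\chi^{(j)}|\le C\tau^{-j}$ for $j\le3$, differentiation gives
$$2\lambda\le\ell^q_{aa}\le\frac C\tau,\qquad|\ell^q_{ab}|\le\frac C\tau,\qquad|\ell^q_{aaa}|,|\ell^q_{aab}|,|\ell^q_{abb}|\le\frac C{\tau^2},\qquad|\ell^q_{bbb}|\le\frac{C|a|}{\tau^3}. \tag{3}$$
Put
$$J(v,x)=\sum_q\ell^q(v_q,x_q)+v^\top Av,\qquad F(x)=\min_{v\in V}J(v,x).$$
Comparison with $v=0$ shows that the minimizer here and the minimizer in (2) both satisfy
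$$\|v\|^2\le2Q/\lambda. \tag{4}$$

**Lemma 1 (Smoothing error).** For $Y\in\{X,Z\}$, we have $\mathbb E\,|F(Y)/Q-\mathcal L(\operatorname{sign}Y)|\le5\sqrt{\tau/\lambda}$.

*Proof.* For $b\neq0$,
$$\big|\ell^q(a,b)-\psi_q(a\operatorname{sign}b)-\lambda a^2\big|\le\tau+2|a|\,\mathbf 1[|b|<\tau].$$
Let $\nu$ be the number of $q$ with $|Y_q|<\tau$. By Cauchy–Schwarz, the two objectives differ by at most $\tau Q+2\sqrt{2Q\nu/\lambda}$ on the ball (4). So do their minima.

The variable $\sqrt L\,Y_q$ is a sum of $L$ independent signs. It takes odd values, each with probability at most $L^{-1/2}$. At most $2\tau\sqrt L$ odd integers have absolute value below $\tau\sqrt L$, so $\mathbb E\nu\le2\tau Q$. By Jensen's inequality, the expected error is at most $\tau+4\sqrt{\tau/\lambda}\le5\sqrt{\tau/\lambda}$. ∎

### B.2 Quadratic Response

**Lemma 2 (Uniform quadratic approximation).** Fix $x\in\mathbb R^Q$, and let $v$ minimize $J(\cdot,x)$ on $V$. There are a polynomial $\pi$ of degree at most two and a linear map $T$ with $\|T\|_{\rm op}\le C/(\lambda\tau)$ such that, whenever $\|z\|_\infty\le1$,
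$$|F(x+z)-\pi(z)|\le\frac C{\lambda\tau^3}\sum_q\Big(\big(|(Tz)_q|+|z_q|\big)^3+|v_q||z_q|^3\Big).$$

*Proof.* Derivatives of $\ell^q$ written without arguments are evaluated at $(v_q,x_q)$. Let $w=Tz$ be the minimizer over $V$ of
$$\sum_q\Big(\tfrac12\ell^q_{aa}w_q^2+\ell^q_{ab}w_qz_q\Big)+w^\top Aw .$$
It is unique and linear in $z$. The optimality conditions for $v$ and $w$ are
$$(\ell^q_a)_q+2Av\ \perp\ V,\qquad(\ell^q_{aa}w_q+\ell^q_{ab}z_q)_q+2Aw\ \perp\ V. \tag{5}$$
Pairing the second with $w$ and using (3) gives $2\lambda\|w\|^2\le C\tau^{-1}\|z\|\|w\|$. This is the bound on $T$.

Put $e_q=|w_q|+|z_q|$. Let $\pi(z)$ be the second-order Taylor polynomial of $J$ at $(v,x)$, evaluated at the increment $(Tz,z)$. Apply Taylor's theorem to each $\ell^q$. Along the segment we have $|a|\le|v_q|+|w_q|$, and $|w_q||z_q|^3\le e_q^3$ because $|z_q|\le1$. So (3) gives
$$|J(v+w,x+z)-\pi(z)|\le C\tau^{-3}\sum_q\big(e_q^3+|v_q||z_q|^3\big). \tag{6}$$

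It remains to show that $v+w$ is nearly optimal at $x+z$. Define the residual
$$r_q=\ell^q_a(v_q+w_q,\,x_q+z_q)-\ell^q_a-\ell^q_{aa}w_q-\ell^q_{ab}z_q .$$
The first derivatives of $\ell^q_a$ are at most $C/\tau$ in absolute value, so $|r_q|\le Ce_q/\tau$. Its second derivatives are at most $C/\tau^2$, so $|r_q|\le Ce_q^2/\tau^2$. Multiplying the two bounds gives $r_q^2\le Ce_q^3/\tau^3$.

By (5), the gradient of $J(\cdot,x+z)$ at $v+w$ equals $r$ plus a vector orthogonal to $V$. Strong convexity then gives, for all $u\in V$,
$$J(v+w+u,\,x+z)-J(v+w,\,x+z)\ge\langle r,u\rangle+\lambda\|u\|^2\ge-\frac{\|r\|^2}{4\lambda}.$$
Therefore
$$0\le J(v+w,x+z)-F(x+z)\le C\lambda^{-1}\tau^{-3}\sum_qe_q^3 .$$
Combining this with (6) proves the lemma. ∎

### B.3 Replacement

For $1\le l\le L$, condition on
$$x=L^{-1/2}\big(\xi^1+\dots+\xi^{l-1}+\zeta^{l+1}+\dots+\zeta^L\big)$$
and apply Lemma 2. The objects $v$, $\pi$ and $T$ depend only on $x$. Let $z$ be either $\xi^l/\sqrt L$ or $\zeta^l/\sqrt L$. Both are independent of $x$, with mean zero and covariance $I/L$. Hence $\mathbb E\,\pi(z)$ is the same for both.

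Every row of $T$ has norm at most $\|T\|_{\rm op}$. In both cases, Fact 1 with $p=3$ gives
$$\mathbb E|(Tz)_q|^3\le C_k(\lambda\tau)^{-3}L^{-3/2}.$$
Also $|z_q|=L^{-1/2}$, and $\sum_q|v_q|\le Q\sqrt{2/\lambda}$ by (4). Thus
$$\big|\mathbb EF(x+\xi^l/\sqrt L)-\mathbb EF(x+\zeta^l/\sqrt L)\big|\le C_kQ\,\lambda^{-4}\tau^{-6}L^{-3/2}.$$
Averaged over $x$ and summed over $l$, these differences telescope to $\mathbb EF(X)-\mathbb EF(Z)$. With Lemma 1,
$$|\mathbb E\mathcal L(y(K_L))-\mathbb E\mathcal L(\sigma)|\le10\sqrt{\tau/\lambda}+C_k\lambda^{-4}\tau^{-6}L^{-1/2}.$$

Let $\varepsilon=\lambda^{-1}L^{-1/26}$. If $\varepsilon>1$, the theorem holds because $0\le\mathcal L\le1$. Otherwise take $\tau=\lambda\varepsilon^2$. The right side becomes $10\varepsilon+C_k\lambda^3\varepsilon$, as required. ∎

## C Proof of Corollary 1

For $t\in[0,1]$, let $\mathcal L_t$ be (2) with $\psi_q=\psi$ on $S$ and $\psi_q=t\psi$ elsewhere. Let $\hat v(y)$ be the minimizer for $t=0$, and put $R(y)=Q^{-1}\sum_{q\notin S}\psi(y_q\hat v_q(y))$.

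Moving from $\hat v$ by $u\in V$ raises the objective for $t=0$ by at least $\lambda\|u\|^2/Q$. It lowers the added term by at most $t\|u\|_1/Q$. Hence
$$tR-\frac{t^2}{4\lambda}\le\mathcal L_t-\mathcal L_0\le tR .$$

For the labels $\sigma$, the vector $\hat v$ is independent of $(\sigma_q)_{q\notin S}$. Convexity of $\psi$ gives $\mathbb ER(\sigma)\ge(1-|S|/Q)\psi(0)$. Applying Theorem 1 to $\mathcal L_t$ and to $\mathcal L_0$,
$$t\,\mathbb ER(y(K_L))\ge t\,\mathbb ER(\sigma)-\frac{t^2}{4\lambda}-2C_k\lambda^{-1}L^{-1/26}.$$
Take $t=L^{-1/52}$ and divide by $t$. ∎

## D Proof of Theorem 2

### D.1 The Lower Bound

Suppose $d+1\le(\frac12-\delta)Q$, and let $V$ be the span of the reachable score vectors. Choose $\gamma\in(0,\frac12)$ with $H(\gamma)=\delta^2$, and put $c=(\gamma/16)^2$. In (2), take $\psi_q(z)=\max(0,1-z)$, $A=0$ and $\lambda=\gamma/(8B^2)$.

*Consequences have small loss.* Fix $K$. Let $s\in V$ meet the budget and satisfy the margin condition outside a fraction $\eta\le c/B^2$ of the queries. The hinge loss is at most $1+|s_q|$ on the exceptional queries and zero elsewhere. By Cauchy–Schwarz,
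$$\mathcal L(y(K))\le\eta+B\sqrt\eta+\lambda B^2\le\gamma/4 .$$

*Noise has large loss.* Suppose $\mathcal L(\sigma)\le\gamma$. Then some $v\in V$ has $\sigma_qv_q>0$ for all but $\gamma Q$ queries. By Fact 3 and Hoeffding's inequality, there are at most $2^Qe^{-2\delta^2Q}$ sets $\{q:v_q>0\}$. A Hamming ball of radius $\gamma Q$ has at most $e^{H(\gamma)Q}=e^{\delta^2Q}$ points. So
$$\Pr[\mathcal L(\sigma)\le\gamma]\le e^{-\delta^2Q}.$$
Since $Q\ge n^2$, this is at most $\frac12$ when $C$ is large. Hence $\mathbb E\mathcal L(\sigma)\ge\gamma/2$.

Let $L$ be the largest odd integer with $2^L\le n$. Theorem 1 now gives
$$\gamma/4\le8C_kB^2\gamma^{-1}L^{-1/26},\qquad\text{that is,}\qquad L\le(32C_k/\gamma^2)^{26}B^{52}.$$
For $C$ large, this contradicts $\ln n\ge CB^{52}$.

### D.2 The Upper Bound

Let $d=\lceil(\frac12+\delta)Q\rceil+1$, which is at most $Q$. Let $\Phi$ be the $Q\times d$ Gaussian feature matrix. For fixed $K$, the matrix $G=\operatorname{diag}(y(K))\Phi$ is again standard Gaussian.

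Let $U$ be the set of nonnegative unit vectors, for which $\omega\le\mathbb E\|g_+\|\le\sqrt{Q/2}$. Note that $\sqrt{1/2+\delta}-\sqrt{1/2}\ge\delta/2$. Fact 4 with $t=\delta\sqrt Q/4$ gives
$$\min_{u\in U}\|G^\top u\|\ge\delta\sqrt Q/4,$$
except with probability $e^{-\delta^2Q/32}$. Every probability vector has Euclidean norm at least $Q^{-1/2}$. By the minimax theorem,
$$\max_{\|\Delta\|\le1}\min_q(G\Delta)_q=\min_{u\ge0,\ \sum_qu_q=1}\|G^\top u\|\ge\delta/4 .$$

The hypothesis on $m$ says that $N\le\delta^2Q/64$. A union bound over the $2^N$ knowledge bases shows that this margin is attained for all of them, except with probability $e^{-\delta^2Q/64}$.

By Fact 4, $\|\Phi\|_{\rm op}\le3\sqrt Q$ except with probability $e^{-Q/2}$. Scaling each update by $4/\delta$ gives margin at least 1 and root-mean-square score at most $12/\delta$.

Finally, let $m,B\to\infty$ with $B\le(\ln n)^{1/53}$. For each fixed $\delta$, the hypotheses of both parts eventually hold, and $B\ge12/\delta$. Hence $D_B/Q\to\frac12$. ∎

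## E Proof of Corollary 2

**Part 1.** Put $M=\lfloor f/2k\rfloor$, so that $2\le M\le m$. Keep $M$ indices at each of the $k$ positions, and delete from $K_1$ the facts that belong to other indices. Each index contributes at most two facts, so at most $f$ remain. The labels of the $M^k$ retained queries are unchanged.

The proof of Theorem 3 applies verbatim to these queries. It gives
$$d+1>\frac{M^k}{64(2k\ln M)^k}\ge c_k(f/\ln f)^k .$$

For the upper bound we use the polynomial features of Alon et al. (1985). A true query is determined by the $k$ facts on a witnessing path, so at most $f^k$ queries are true. Assign distinct integers $z_q$ to the queries, and let $\phi_q=(1,z_q,\dots,z_q^{2f^k})$. The polynomial
$$\tfrac12-\prod_{q'\text{ true}}(z-z_{q'})^2$$
is positive at the true queries and negative at the others. Its coefficients form the update.

**Part 2.** There are at most $(d+1)^p$ monomials of degree at most $p$ in $\Delta$, so the score vectors lie in a subspace of at most that dimension. Theorem 3 gives $(d+1)^p>Q/(64(2\ln Q)^k)$, which is the lower bound.

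For the upper bound, split the $k$ positions into $p$ consecutive segments of length at most $\lceil k/p\rceil$. For each segment and each choice of relation names in it, store the $n\times n$ Boolean matrix of their composition. This uses at most $pn^2m^{\lceil k/p\rceil}$ parameters.

Score a query by the $(h,t)$ entry of the real product of its $p$ matrices, minus $\frac12$. This score has degree $p$. It is positive when the query is true and negative otherwise. ∎
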